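# A short proof of asymptotic optimality of the feasible generalized Mallows criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Anatolyev (2021) that the generalized Mallows criterion with leave-one-out variance estimates is asymptotically optimal in heteroskedastic regressions with possibly many regressors. The conditions are the original ones: random sampling, finitely many models, moment bounds, an accurate largest model with leverages bounded away from one, and risks at least of the order of the sample size. The criterion is a single quadratic form whose matrix has bounded norm, and the theorem follows from the mean and variance of this form. The optimality theory for the infeasible criterion is not needed.

**Keywords:** Mallows criterion, asymptotic optimality, quadratic form, leave-one-out estimation, many regressors.

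## 1 Introduction and setup

The criterion of Mallows (1973) selects a regression model by minimizing an estimate of its prediction risk. Li (1987) proved its asymptotic optimality under homoskedasticity. Andrews (1991) did so for a heteroskedastic generalization, which is infeasible because it involves the individual error variances. Liu and Okui (2013) obtained a feasible version for model averaging from Eicker-White estimation, a method that can fail when regressors are numerous (Cattaneo, Jansson, and Newey, 2018).

Anatolyev (2021) used instead the leave-one-out variance estimates of Kline, Saggio, and Sølvsten (2020) and Jochmans (2022). He showed that, under Assumption 1 below, the resulting criterion is asymptotically optimal even when the number of regressors is proportional to the sample size. The route outlined in his paper has two stages: the feasible criterion is shown to be close to the infeasible one, and Andrews's optimality result is applied to the latter. The details are in an online appendix. That appendix was not available to us, so our comparison is with this outline. We know of no other proof.

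We replace both stages by one calculation. The residual sum of squares and the estimated penalty together make one quadratic form in the outcomes. Its mean is the risk, up to a constant and a small bias, and its variance is of the order of the sample size because its matrix has bounded norm. The plain and demeaned variance estimates are handled at once, and the only inequalities used are those of Cauchy-Schwarz and Markov.

The ingredients are familiar. Kline, Saggio, and Sølvsten (2020) analyze their leave-out estimators as quadratic forms, and Chen (2026, Section 6.3) also uses this representation. Our variance bound, which we prove directly, is the second-moment case of the inequalities of Whittle (1960). The passage from uniform risk estimation to optimality is standard, as in Li (1987). The simplification comes from applying these tools once, to the whole feasible criterion.

Let $\{(x_i,y_i)\}_{i=1}^n$ be an IID sample, and write

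$$y_i=g_i+e_i,\qquad g_i=E[y_i|x_i],\qquad \sigma_i^2=E[e_i^2|x_i].$$

Collect these into vectors $y$, $g$, $e$ and the matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The symbols $\mathbb E$ and $\mathbb V$ denote mean and variance given $x_1,\dots,x_n$. Under this conditioning the errors are independent and have mean zero. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\iota$ for the $n$-vector of ones.

The models are indexed by $q\in Q=\{1,\dots,\bar q\}$, where $\bar q$ stays bounded as $n\to\infty$. Model $q$ is a least squares regression of $y_i$ on a vector $z_i(q)$ of functions of $x_i$, which may change with $n$. Its regressor matrix has full column rank $\dim(z_i(q))<n$. Let $P(q)$ be the associated projection matrix and $M(q)=I_n-P(q)$. For the largest model, put $\bar M=M(\bar q)$. The models need not be nested.

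## 2 Prediction risk and the feasible criterion

Since $P(q)y-g=P(q)e-M(q)g$, the prediction risk of model $q$ is

$$R(q)=\mathbb E\,\|P(q)y-g\|^2=g'M(q)g+\sum_{i=1}^nP_{ii}(q)\sigma_i^2. \tag{1}$$

The feasible generalized Mallows criterion is

$$GC_p(q)=y'M(q)y+2\sum_{i=1}^nP_{ii}(q)\hat\sigma_i^2, \tag{2}$$

where the variance estimates use the residuals of the largest model:

$$\hat\sigma_i^2=\frac{(y_i-h\bar y_n)(\bar My)_i}{\bar M_{ii}},\qquad \bar y_n=\frac{\iota'y}{n},\qquad h\in\{0,1\}. \tag{3}$$

The choice $h=0$ gives the plain leave-one-out estimate. The choice $h=1$ gives the demeaned estimate, which Anatolyev (2021) credits to Sølvsten. These are equations (5) and (6) of that paper.

## 3 Asymptotic optimality

The conditions are those of Anatolyev (2021), with strict bounds relaxed to weak ones.

**Assumption 1.** *For some positive constants $\underline C_\sigma,\overline C_\sigma,\overline C_\kappa,\underline C_M,\underline C_R$ that do not vary with $n$, and for all $i\le n$ and $q\in Q$:*

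*(i) $\underline C_\sigma\le\sigma_i^2\le\overline C_\sigma$, $\ \mathbb E[e_i^4]\le\overline C_\kappa$, and $E[g_i^2]<\infty$;*

*(ii) $\bar M_{ii}\ge\underline C_M$;*

*(iii) $g'\bar Mg=O_P(n^{\delta})$ for some $\delta<1$, and $g'M(q)g+\dim(z_i(q))\ge\underline C_Rn$.*

Part (i) controls the noise and, by Markov's inequality, gives $\|g\|^2=O_P(n)$. Part (ii) bounds the matrix of the quadratic form. Part (iii) makes the bias small and the risks large.

**Theorem 1** (Anatolyev, 2021). *Let Assumption 1 hold, and let $\hat q$ minimize the criterion (2) over $Q$, with either of the estimates (3). Then, as $n\to\infty$,*

$$\frac{R(\hat q)}{\min_{q\in Q}R(q)}\xrightarrow{P}1.$$

**Proof.** *Step 1: the quadratic form.* Fix $q$, and let $D=\operatorname{diag}\big(P_{ii}(q)/\bar M_{ii}\big)$ and $H=I_n-h\iota\iota'/n$. The sum in (2) equals $y'HD\bar My$, so

$$GC_p(q)=y'Ay,\qquad A=M(q)+2HD\bar M.$$

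The matrices $M(q)$, $H$ and $\bar M$ are orthogonal projections, and $\|D\|\le1/\underline C_M$. Hence $\|A\|\le a\equiv1+2/\underline C_M$.

*Step 2: its mean.* We have $\mathbb E[y'Ay]=g'Ag+\operatorname{tr}(A\Sigma)$. Because $\Sigma$ and $D$ are diagonal,

$$\operatorname{tr}(D\bar M\Sigma)=\sum_iP_{ii}(q)\sigma_i^2=\operatorname{tr}\Sigma-\operatorname{tr}(M(q)\Sigma).$$

Comparing with (1) gives

$$\mathbb E[GC_p(q)]-R(q)-\operatorname{tr}\Sigma=2g'HD\bar Mg-\frac{2h}{n}\,\iota'D\bar M\Sigma\iota .$$

By Cauchy-Schwarz, the right side is at most

$$b_n\equiv a\big(\|g\|\,\|\bar Mg\|+\overline C_\sigma\big)$$

in absolute value. Since $\|g\|^2=O_P(n)$ and $\|\bar Mg\|^2=g'\bar Mg=o_P(n)$, we have $b_n=o_P(n)$.

*Step 3: its variance.* Let $S=(A+A')/2$, so that $\|S\|\le a$ and

$$y'Ay-\mathbb E[y'Ay]=2g'Se+\Big(\sum_iS_{ii}(e_i^2-\sigma_i^2)+2\sum_{i<j}S_{ij}e_ie_j\Big).$$

The linear term has second moment at most $4\overline C_\sigma a^2\|g\|^2$. The variables $e_i^2-\sigma_i^2$ and $e_ie_j$ ($i<j$) have mean zero and second moments at most $\overline C_\kappa$. They are also uncorrelated: in a product of two distinct ones, either the factors are independent or some error appears exactly once. So the bracket has second moment at most $2\overline C_\kappa\sum_{i,j}S_{ij}^2\le2\overline C_\kappa a^2n$, as each column of $S$ has norm at most $a$. Therefore

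$$\mathbb V[GC_p(q)]\le v_n\equiv 4a^2\big(2\overline C_\sigma\|g\|^2+\overline C_\kappa n\big)=O_P(n).$$

*Step 4: conclusion.* Let $\Delta=\max_{q}|GC_p(q)-R(q)-\operatorname{tr}\Sigma|$. The bounds $b_n$ and $v_n$ do not depend on $q$. Bounding the largest squared deviation from the mean by the sum over $q$ gives $\mathbb E[\Delta]\le b_n+\sqrt{\bar q\,v_n}$. Since $\hat q$ minimizes $GC_p$, we have $R(\hat q)\le\min_qR(q)+2\Delta$. Finally, (1), Assumption 1 and $\sum_iP_{ii}(q)=\dim(z_i(q))$ give $R(q)\ge cn$ with $c=\min(1,\underline C_\sigma)\,\underline C_R$. Hence

$$\mathbb E\left|\frac{R(\hat q)}{\min_qR(q)}-1\right|\le\frac{2\big(b_n+\sqrt{\bar q\,v_n}\big)}{cn}=o_P(1). \tag{4}$$

The conditional Markov inequality and bounded convergence complete the proof. ∎

The inequality in (4) holds for every $n$. It shows that the theorem remains true if the first condition in (iii) is weakened to $g'\bar Mg=o_P(n)$ and the number of models grows with $\bar q=o(n)$, the other conditions being kept. If the bounds in Assumption 1 hold only on an event that is determined by the regressors and has probability tending to one, the proof applies on that event.

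## 4 Alternative variance estimates

Steps 3 and 4 use only the norm of $A$ and the bias bound, so other variance estimates can be treated by redoing Steps 1 and 2. As an example, take the estimates of Cattaneo, Jansson, and Newey (2018), which Anatolyev (2021) examines by simulation:

$$\hat\sigma_i^2=\sum_{j=1}^n(W^{-1})_{ij}(\bar My)_j^2,\qquad W_{ij}=\bar M_{ij}^2. \tag{5}$$

**Corollary 1.** *If Assumption 1 holds with $\underline C_M>1/2$, the conclusion of Theorem 1 also holds for the criterion (2) with the estimates (5).*

**Proof.** We use the diagonal dominance of $W$ noted by Cattaneo, Jansson, and Newey (2018). Since $\sum_j\bar M_{ij}^2=\bar M_{ii}$,

$$W_{ii}-\sum_{j\ne i}W_{ij}=\bar M_{ii}(2\bar M_{ii}-1)\ge m\equiv\underline C_M(2\underline C_M-1)>0.$$

For any vector $d$, looking at a coordinate where $|d_i|$ is largest gives $\max_i|(Wd)_i|\ge m\max_i|d_i|$. Thus $W$ is invertible, and the solution of $(Wd)_i=P_{ii}(q)$, $i=1,\dots,n$, satisfies $\max_i|d_i|\le1/m$.

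With $D=\operatorname{diag}(d)$, symmetry of $W$ gives $GC_p(q)=y'Ay$ for $A=M(q)+2\bar MD\bar M$, and $\|A\|\le1+2/m$. Moreover,

$$\operatorname{tr}(\bar MD\bar M\Sigma)=\sum_i(Wd)_i\,\sigma_i^2=\sum_iP_{ii}(q)\sigma_i^2.$$

Hence $\mathbb E[GC_p(q)]-R(q)-\operatorname{tr}\Sigma=2g'\bar MD\bar Mg$. Steps 3 and 4 now apply with $a=1+2/m$ and $b_n=2g'\bar Mg/m=o_P(n)$. ∎

## 5 Concluding remarks

The proof shows why many regressors do no harm here. The fluctuation of the criterion is controlled by the norm of one matrix, and that norm is bounded as long as the leverages of the largest model stay away from one, whatever the number of regressors.

The argument does rely on all risks being at least of order $n$, as Assumption 1(iii) requires. It does not cover the full range of slowly growing risks that Li (1987) and Andrews (1991) allow when the error variances are known.
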